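# Rounds versus Communication for k-Center Clustering in MapReduce with a Distance Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Im and Moseley gave a 3-round MapReduce 2-approximation for metric k-center that, given the optimal radius, communicates $O(k\sqrt n\log n)$ points. We ask how far this can be improved when a machine may query the distance oracle only on points it holds.

For 2, 3 and 4 rounds and every ratio in $[2,3)$, we determine the optimal total communication up to a constant factor. Here the optimal radius is known, $k$ and the number $m$ of machines exceed absolute constants, and $m\le\sqrt{n/k}$. On $\sqrt{n/k}$ machines, three rounds cost $\Theta(\sqrt{kn})$ and two rounds cost $\Theta(k^{1/4}n^{3/4})$.

We then show that, for fixed $r$ and $\epsilon$, every ratio below 4 costs at least $k(n/k)^{1/r-\epsilon}$ in $r$ rounds. This holds when $m\ge n^\epsilon$ and $k$ lies between a constant and $n^{1-\epsilon}$, even if a broadcast is charged only once. With such broadcasts, the exponent $1/r$ already suffices for ratio 2.

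**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** k-center, MapReduce, Communication, Lower bounds.

## 1. INTRODUCTION

Clustering replaces a large data set by a few representatives. In the k-center problem we are given a set $U$ of $n$ points with a metric $d$. We must choose at most $k$ of them as centers, so as to minimize the largest distance from a point to its nearest center. We write OPT for the optimal radius. On a single machine, greedy algorithms achieve ratio 2, and no polynomial-time algorithm does better unless P = NP [8, 11].

**Clustering Distributed Data:** When the points are spread over $m$ machines, rounds and communication become the main costs. Im and Moseley [12] obtained ratio 2 in three rounds when OPT is known. They gather a sample, announce the centers chosen from it, and gather the points left uncovered. Their total communication is $O(k\sqrt n\log n)$, or $O(k^2\sqrt n\log n)$ in four rounds when OPT is unknown. Haqi and Zarrabi-Zadeh [9] later gave another constant-round algorithm, with ratio $2+\epsilon$.

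Ratio 4 can be much cheaper. Malkomes et al. [14] achieve it by having each machine send $k$ points once. Chen et al. [5] proved that $\Omega(mk)$ bits of point-to-point communication are needed for any ratio. Chiplunkar, Kale and Natarajan Ramamoorthy [6] showed that beating 4 takes linear communication if each machine sends a single subset of its points to a coordinator. A threshold at 4 also appears in the space complexity of sliding windows [7].

We know of no earlier lower bound that grows with $n$, for fixed $m$ and $k$, and applies to algorithms with ratio 2 or more and several rounds. This leaves three questions about [12]. Is the factor $\sqrt n$ necessary? Is the third round necessary? Would a ratio such as 3.9 allow a smaller exponent?

**Model:** Each of $m$ machines starts with at most $\lceil n/m\rceil$ points, assigned arbitrarily, and an additional output machine starts with none. As in [12], distances come from an oracle. A machine may query $d(x,y)$ only if it holds both points, and it acquires a point only by receiving it.

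In each round, that is, each shuffle, all machines simultaneously send points and arbitrary $O(\log n)$-bit words. After the last round, the output machine returns at most $k$ of the points it holds. Memory, computation and shared randomness are unlimited. An algorithm has ratio $\alpha$ if, on every input, its radius is at most $\alpha\,\mathrm{OPT}$ with probability at least $2/3$.

The *point-to-point cost* is the worst-case number of points and words sent, counted once per recipient. In the *broadcast cost*, every message reaches all machines and is counted once. A lower bound on the broadcast cost therefore applies to both measures.

**Results:** Put $N=n/k$ and define
$$f_2=(mN)^{1/2},\qquad f_3=\min\{(m^2N)^{1/3},\,N^{1/2}\},\qquad f_4=\min\{(m^3N)^{1/4},\,(mN)^{1/3}\}.$$
Our benchmark is a routine tuning of the sampling method of [12, 13].

**THEOREM 1.** *Given OPT, ratio 2 is achievable in any fixed number $r$ of rounds with broadcast cost $O(kN^{1/r})$. If $r\in\{2,3,4\}$ and $m\le\sqrt N$, it is achievable with point-to-point cost $O(kf_r)$.*

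Our first lower bound matches the point-to-point bounds in all three parameters.

**THEOREM 2.** *Let $r\in\{2,3,4\}$, $k\ge 11$ and $203\le m\le\sqrt N$. Every $r$-round algorithm with ratio less than 3 has point-to-point cost $\Omega(kf_r)$. This holds even if OPT is known and only points are charged.*

For $N^{1/4}\le m\le N^{1/2}$ in this range, the three-round bound of [12] can thus be lowered to $\sqrt{kn}$ and no further. At $m=\sqrt N$, giving up the third round raises the cost to $\Theta(k^{1/4}n^{3/4})$. The theorem also shows that the bound $O(k^2m)$, stated in [1] for a four-round 2-approximation, cannot hold in this model.

Our main result covers every constant number of rounds and every ratio below 4.

**THEOREM 3.** *Fix $r\ge1$ and $0<\epsilon<1$. There is a constant $k_0$ such that the following holds for all sufficiently large $n$, whenever $k_0\le k\le n^{1-\epsilon}$ and $n^\epsilon\le m\le n$. Every $r$-round algorithm with ratio less than 4 has broadcast cost at least $kN^{1/r-\epsilon}$, even if OPT is known.*

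In this range, given OPT, all ratios in $[2,4)$ have the same broadcast exponent $1/r$. The constant 4 cannot be raised, because ratio 4 costs $O(kn^\epsilon)$ in one round on $n^\epsilon$ machines [14].

Our lower bounds concern general metrics. We leave open the exact point-to-point cost for five or more rounds, and for ratios in $[3,4)$.

**Techniques:** As in [6], we hide important points among equidistant ones. Theorem 3 also uses pointer jumping in a tree, which underlies the covering lower bound of [4]; see [2] for a related multi-round bound. The complementary random sets are in the style of Nisan [15]. The dependence on $k$ comes from the information-theoretic direct-sum method [3, 10].

## 2. K-CENTER BY SAMPLING

This section proves Theorem 1.

**Algorithm:** Maintain a set $I$, initially empty, whose pairwise distances exceed $2\mathrm{OPT}$. Such a set has at most $k$ points. Call $x$ a *survivor* if $d(x,I)>2\mathrm{OPT}$. Also maintain a bound $\nu$ on the expected number of survivors, initially $n$.

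A *step with parameter $\lambda$* samples each survivor with probability $p=\min\{1,\lambda k/\nu\}$. It scans the sample in a fixed order, adds to $I$ each point that is still a survivor, and divides $\nu$ by $\lambda$. In the last round, $I$ and all survivors go to the output machine, which scans them in the same way. This leaves no survivor, so the ratio is 2.

**Analysis:** The expected sample size is at most $\lambda k$. If $p=1$, nothing survives the step. Otherwise, scan the survivors in order, and toss a point's coin only if the point is still a survivor when reached. At most $k$ tosses succeed, so the expected number of tosses is at most $k/p=\nu/\lambda$. Every remaining survivor had its coin tossed, which justifies the new value of $\nu$.

With a budget of $O(kc)$ in expectation, a step can be run in three ways.

- *Broadcast* the sample. This takes one round, with $\lambda=c$.
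- Send the sample *directly* to every machine. This takes one round, with $\lambda=c/m$.
- *Relay* it, by sending it to one machine, which returns $I$ to all. This takes two rounds, with $\lambda=c$, provided $c\ge m$.

The last round fits the budget if $c$ times the product of all the parameters $\lambda$ is at least $N$. For $r-1$ broadcast steps this reads $c^r\ge N$, and for $r-1$ direct steps it reads $c^r\ge m^{r-1}N$. One relayed step needs $c^2\ge N$ and three rounds in total. One relayed and one direct step need $c^3\ge mN$ and four rounds.

Since $f_r\ge m$ when $m\le\sqrt N$, these schedules give the stated bounds in expectation. By Markov's inequality, the cost exceeds a constant multiple of the bound only with small constant probability, and we count such a run as a failure and cut it off. ∎

## 3. K-CENTER BELOW RATIO 3

Both lower bounds combine copies of a *gadget*. This is a random metric with nonzero distances in $\{1,2,3,4\}$ that can always be covered at radius 1 by a constant number $k_1<k$ of its points.

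Take $Q=\lfloor (k-1)/k_1\rfloor$ independent copies, at distance 4 from one another. Pad to $n$ points with a group whose members are at distance 1 from each other and 4 from everything else. Then $\mathrm{OPT}=1$ and $k\le 2k_1Q$.

Consider an algorithm with ratio $\alpha<4$ and cost $C$. Fix its coins so that it succeeds on this distribution with probability at least $2/3$, and choose a copy uniformly at random. Two applications of Markov's inequality show that the following event has probability at least $2/3-2/10=7/15$:

> **(G)** At most $K=20k_1$ output points lie in the chosen copy, they cover it at radius $\alpha$, and at most $10C/Q$ transmissions carry points of that copy.

**Construction:** Let $r\in\{2,3,4\}$, $k_1=10$ and $h=K+1=201$. Each machine is the *home* of $D_1D_2\cdots D_r$ gadget points, for integers $D_t$ chosen below. Let $J$ be a uniformly random set of $h$ machines. Define nested sets as follows.

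- $L_0$ consists of all points.
- $L_1$ contains a uniformly random $1/D_1$ fraction of each machine's points.
- For $2\le t\le r$, $L_t$ contains a uniformly random $1/D_t$ fraction of $L_{t-1}$ on each machine of $J$, and nothing else.

The *level* of a point is the largest $t$ for which it lies in $L_t$. Distinct points with the same home are at distance 2. Points with different homes are at distance 1 if their levels agree, and at distance 3 otherwise.

Two steps of length 1 preserve the level, so this is a metric. As $m\ge h+2$, every nonempty level occurs on at least two machines. Two points with different homes cover their level at radius 1, so $k_1$ centers suffice.

Conversely, any $K$ centers miss some machine of $J$. To cover its level-$r$ points at radius less than 3, they must include a point of $L_r$.

**Analysis:** Write $F_t=(L_1,\dots,L_t)$. Given $F_{t-1}$, a point of $L_{t-1}$ lies in $L_t$ with probability $\rho_t$, where $\rho_2=h/(mD_2)$ and $\rho_t=1/D_t$ for $t\neq2$.

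**LEMMA 4.** *For a deterministic $r$-round algorithm on one gadget, the probability that it makes at most $c$ point transmissions and transmits a point of $L_r$ is at most*
$$c\Big(\rho_r+\sum_{t<r}\rho_t\big(\rho_{t+1}+h^2/m\big)\Big).$$

*Proof.* Consider a *mock run*, in which queries made after round $t$ are answered with all levels capped at $t$. A machine whose view is impossible stays silent. By induction, the round-$t$ messages of the mock run are determined by $F_{t-1}$.

We define bad events for the mock run. Each of the following includes the condition that the round in question has at most $c$ transmissions.

- $A_t$, for $t<r$: round $t$ transmits a point of $L_{t+1}$. The probability is at most $c\rho_t\rho_{t+1}$.
- $A_r$: round $r$ transmits a point of $L_r$. The probability is at most $c\rho_r$.
- $B_t$, for $t\le2$ and $t<r$: round $t$ carries a point of $L_t$ from its home to another machine that lies in $J$. Since $J$ is independent of $F_1$, the probability is at most $c\rho_th/m$.

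For $r=4$ we need one more event. Let $T_j$ be the list of transmissions that machine $j$ would make in round 3 of the mock run if the foreign points it holds had their levels capped at 1. This list is determined by $F_1$ and $j$'s own part of $L_2$. Given these and $j\in J$, the rest of $J$ is uniform and independent of $j$'s part of $L_3$.

Let $B_3$ be the event that, for some $j\in J$, we have $|T_j|\le c$ and $T_j$ carries one of $j$'s own points of $L_3$ to another machine of $J$. Its probability is at most $h\cdot c\rho_3h/m$.

Suppose that no bad event occurs and the real run makes at most $c$ transmissions. Assume the two runs agree through the messages of round $t<r$; this is immediate for $t=1$. Points sent in round $\tau\le t$ have level at most $\tau$. So a level-$t$ point can only have been sent in round $t$, by its home.

It follows that every foreign point held by a machine of $J$ has level at most $t-1$. For $t=3$ this uses the same statement for $t=2$, which shows that the lists $T_j$ are the actual transmissions. Also, every point held by a machine outside $J$ has level at most $t$.

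In both cases, capping levels at $t$ changes no oracle answer. Hence the runs agree in round $t+1$, and by induction through round $r$. No point of $L_r$ is therefore sent. ∎

*Proof of Theorem 2.* Let $f=f_r$, so $f\ge m$. Choose the parameters as follows.

| $r$ | $D_1$ | $D_2$ | $D_3$ | $D_4$ |
|---|---|---|---|---|
| 2 | $\lfloor f/m\rfloor$ | $\lfloor f/m\rfloor$ | | |
| 3 | $\lfloor f/m\rfloor$ | $\max\{1,\lfloor f/m^2\rfloor\}$ | $\lfloor f\rfloor$ | |
| 4 | $\lfloor f/m\rfloor$ | $\max\{1,\lfloor f/m^2\rfloor\}$ | $\lfloor f/m\rfloor$ | $\lfloor f\rfloor$ |

The definition of $f_r$ gives $mD_1\cdots D_r\le N$, so the $Q$ copies fit on the machines. In each row, $\rho_r=O(1/f)$, $\rho_2=O(1/m)$, and $\rho_t=O(m/f)$ for all $t$. The bound of Lemma 4 is therefore $O(c/f)$.

Condition on the chosen index and on all other copies, and regard their points as free words. Event (G) requires transmitting a point of $L_r$. Lemma 4 with $c=10C/Q$ gives $7/15\le O(C/(Qf))$, so $C=\Omega(kf)$. ∎

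## 4. K-CENTER BELOW RATIO 4

The triangle inequality creates two obstacles to pushing this argument past 3. Suppose that points stored together are at distance 2. First, a center at distance 1 from one of them covers all of them at radius 3. Second, any point stored with an optimal center covers that center's cluster at radius 3. Both kinds of solution must exist, so we have to make both hard to find. The sets $S^s_v$ below hide the first kind, and the boxes hide the second.

**Construction:** Let $q$ be a constant, $w$ a large even integer, and $\Sigma=[w]^q$. Hidden constants may depend on $q$ and $r$. A *box* is a product of $q$ subsets of $[w]$, each of size $w/2$. It has $D=(w/2)^q$ elements. For a string $u$ over $\Sigma$, let $u_{<t}$ denote its first $t-1$ symbols, and let $u_{t,j}$ denote coordinate $j$ of symbol $t$.

Choose $a\in\Sigma^{r+1}$ and $v^*\in[D]$ uniformly. Given these, make the following choices independently.

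- For each $i\in[w]$ and each string $u$ of length $0,\dots,r$, choose a uniform box $W_i(u)$. The exception is that $W_i(a_{<t})$ is conditioned to contain $a_t$, for $t=1,\dots,r+1$. Let $X_i$ be the collection of all boxes $W_i(\cdot)$.
- For each $v\in[D]$, choose uniform sets $S^0_v,S^1_v\subseteq[w]$. The exception is that $S^1_{v^*}$ is the complement of $S^0_{v^*}$.

Every element of $\Sigma$ lies in a $2^{-q}$ fraction of the boxes. So a box conditioned to contain a uniform symbol is itself uniform, and the symbol is uniform within it. In particular, each $X_i$ on its own is uniform.

The points are grouped into *sites*, and each point has an *address*.

- *Data site* $i\in[w]$ has one *data point* $(i,u)$ for each address $u\in\Sigma^r$.
- There is a *hub site* $(t,j,b,s)$ for each $t\in[r+1]$, $j\in[q]$, $b\in[w]$ and side $s\in\{0,1\}$. If $t\le r$, it has one *hub* for each address in $\Sigma^{t-1}$ and each *index* $v\in[D]$. If $t=r+1$, it has one hub for each address in $\Sigma^r$.

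There are $O(w)$ sites and $\Theta(w^{qr+1})$ points. The *level* of a point is the length of the longest common prefix of its address and $a$. We use two relations between points and sites.

- Data point $(i,u)$ *accepts* hub site $(t,j,b,s)$ if $b$ lies in the $j$-th factor of $W_i(u_{<t})$ and, when $t\le r$, also $b\ne u_{t,j}$.
- A hub on site $(t,j,b,s)$ *reaches* data site $i$ if its level is $t-1$ and, when $t\le r$, also $i\in S^s_v$ for its index $v$.

The distance between distinct points is given by three rules.

1. Points on the same site are at distance 2.
2. Points on different sites with equal levels are at distance 1 if both are hubs, or if one accepts the other's site and the other reaches the first one's site. Otherwise they are at distance 2.
3. Suppose $x$ and $y$ are on different sites and $x$ has the higher level. Their distance is 4 if $x$ is a data point, $x$ does not accept $y$'s site, and $y$ does not reach $x$'s site. Otherwise it is 3.

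**Analysis:** We first identify what a good solution must contain.

**LEMMA 5.** *These distances form a metric, and $k_1=2(r+1)+2rq+1$ points cover it at radius 1.*

*Proof.* A step of length 1 preserves the level, and points of equal level are within distance 2. So the only possible violation is a path with steps 1 and 2, in either order, between points $x,y$ at distance 4. Let $x$ have the higher level. The step of length 2 changes the level, so it stays inside a site. If the step of length 1 is incident to $x$, then $x$ accepts $y$'s site. If it is incident to $y$, then $y$ reaches $x$'s site. Both contradict rule 3.

For each level $0,\dots,r$, two hubs of that level on different sites cover all hubs of that level. For every $t\le r$, $j$ and $s$, add the hub with address $a_{<t}$ and index $v^*$ on site $(t,j,a_{t,j},s)$. A data point $(i,u)$ of level $t-1$ has $u_{t,j}\ne a_{t,j}$ for some $j$. It accepts both corresponding sites, and one of their two chosen hubs reaches $i$. Finally, the hub with address $a_{\le r}$ on site $(r+1,1,a_{r+1,1},0)$ covers all data points of level $r$. ∎

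**LEMMA 6.** *Let $K=20k_1$. With probability $1-o(1)$ as $w\to\infty$, every set of at most $K$ points that covers the gadget at radius less than 4 contains a point of level $r$, a hub of index $v^*$, or a hub on some site $(r+1,j,a_{r+1,j},s)$.*

*Proof.* Fix $a$, $v^*$, and a set $Y$ of at most $K$ points of none of these kinds. Consider a data site $i$ containing no point of $Y$. Suppose that every hub of $Y$, on site $(t,j,b,s)$ say, satisfies two conditions:

- If $b\neq a_{t,j}$, then $b$ is outside the $j$-th factor of $W_i(a_{<t})$.
- If the hub has an index $v$, then $i\notin S^s_v$.

Then $(i,a_{\le r})$ accepts no site of $Y$, since $b=a_{t,j}$ is possible only for $t\le r$. No point of $Y$ reaches $i$, since a hub with $t=r+1$ would need level $r$ to do so. Thus $(i,a_{\le r})$ is at distance 4 from all of $Y$.

For $w\ge4K$, the conditions hold with probability at least $4^{-K}2^{-K}$, independently for different $i$. So $Y$ covers the gadget at radius less than 4 with probability at most $(1-8^{-K})^{w-K}$. There are only $w^{O(1)}$ choices of $Y$. ∎

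Next we show that none of the three kinds of point can be found cheaply. We need two facts about statistical distance.

**LEMMA 7.** *Let $X$ be uniform on a product space with designated disjoint blocks of coordinates. Let $R$ be a random set that always contains $X$ and has at most $2^\beta$ possible values. Let $\delta_u(R)$ be the distance from uniform of block $u$ of a uniform element of $R$. If a random block $u$ takes each value with probability at most $1/D$ given $R$, then $\mathbb E\,\delta_u(R)\le\sqrt{\beta/D}$.*

*Proof.* Let $\mu(R)$ be the density of $R$. Subadditivity of entropy and Pinsker's inequality give $\sum_u\delta_u(R)^2\le\log(1/\mu(R))$. Also $H(X)-\beta\le H(X\mid R)\le\mathbb E\log|R|$, so $\mathbb E\log(1/\mu(R))\le \beta$. Hence $\mathbb E\,\delta_u(R)^2\le \beta/D$. ∎

**LEMMA 8.** *Let $\Pi$ be the transcript of a deterministic protocol that may depend on a random variable $Z$, on inputs that are independent given $Z$. Let $Y_j$ be a possibly empty part of input $j$ that, given $Z$, is uniform and independent of the rest of that input.*

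*Given $Z$, redraw $(Y_j)_j$ from a joint law whose marginals are pointwise at most $\kappa$ times uniform. Then the law of $(Z,\Pi)$ changes by at most $\kappa\sum_j\mathbb E\,\delta_j$. Here $\delta_j$ is the distance from uniform of $Y_j$ given $(Z,\Pi)$, and both it and the expectation refer to the original law.*

*Proof.* Fix $Z$ and a transcript $\pi$ of positive probability. Let $g_j$ be the density of $Y_j$ given $\pi$, relative to uniform. The inputs producing $\pi$ form a product set, so
$$\Pr[\pi\mid Y=y]=\Pr[\pi]\prod_jg_j(y_j)\ \ge\ \Pr[\pi]\Big(1-\sum_j(1-g_j(y_j))_+\Big).$$
The mean of $(1-g_j)_+$ is $\delta_j$ under the uniform law, and at most $\kappa\delta_j$ under the new law. So $\pi$ loses at most a $\kappa\sum_j\delta_j$ fraction of its probability. Sum over $\pi$ and average over $Z$. ∎

Now consider the following game. Data player $i\in[w]$ holds $X_i$, and hub player $s\in\{0,1\}$ holds $S^s=(S^s_v)_v$. In each of $r$ rounds, every player simultaneously broadcasts $B\ge w$ bits. After round $t$, a referee announces $a_t$.

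Each message, together with the preceding history, determines a list of at most $B$ symbols. The final history determines at most $K$ indices and at most $K$ pairs $(j,b)$. The players win if any of the following holds:

- (i) for some $t\le r$, a round-$t$ list contains $a_t$;
- (ii) one of the indices is $v^*$;
- (iii) one of the pairs has $b=a_{r+1,j}$.

**LEMMA 9.** *A deterministic strategy wins with probability $O(w^r\eta+1/w)$, where $\eta=\sqrt{wB/D}$.*

*Proof.* Assume $\eta\le1$. Write $\Pi_t$ for the messages of the first $t$ rounds. The whole history has $O(wB)$ bits.

*Removing the complementary pair.* Suppose all sets $S^s_v$ were independent. Then $v^*$ would be independent of the history. Given $(a,v^*,\Pi_r)$, the input $S^s$ would be uniform among those consistent with the history. By Lemma 7, $S^s_{v^*}$ would have expected distance $O(\eta)$ from uniform.

Apply Lemma 8 with $Z=(a,v^*)$ and $\kappa=1$. It shows that making the pair complementary changes the winning probability by $O(\eta)$.

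We may therefore take all these sets to be independent, and then (ii) has probability at most $K/D$. To bound (i) and (iii), fix the sets. The hub players' messages now depend only on the history, so we merge their lists into that of player 1. Lists now have size at most $3B$.

*Imposing the path one symbol at a time.* Let $P_t$ be the law in which $a$ is uniform and the conditions $a_\tau\in W_i(a_{<\tau})$ are imposed only for $\tau\le t$. The true law is $P_{r+1}$. Let $P_t^i$ additionally impose condition $t+1$ on player $i$ alone.

The inputs and $a_{\le t}$ have the same joint law under $P_t^i$ as under $P_t$. Given them, $a_{t+1}$ is uniform in $W_i(a_{\le t})$ under $P_t^i$.

For $1\le t\le r$, let $R_{i,t}$ be the set of inputs of player $i$ that

- agree with $X_i$ on the boxes at $a_{<1},\dots,a_{<t}$, and
- produce the same messages as $X_i$ in rounds $1,\dots,t$, given the actual history.

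For $u\in\Sigma^t$, let block $u$ consist of the boxes at all strings with prefix $u$. Put
$$\delta_{i,t}=\delta_{a_{\le t}}(R_{i,t}),\qquad \Delta_t=\sum_i\mathbb E_{P_t}\,\delta_{i,t},\qquad\Delta_0=0.$$

Let $Z$ consist of $a$ and all players' boxes at $a_{<1},\dots,a_{<t}$. Under $P_t$, given $(Z,\Pi_t)$, the input $X_i$ is uniform on $R_{i,t}$. The remaining conditions affect only block $a_{\le t}$, and raise its probabilities by a factor of at most $\kappa=2^{q(r+1)}$. Lemma 8 gives:

> **(a)** The laws of $(a,\Pi_t)$ under $P_t$ and $P_{r+1}$ are within $\kappa\Delta_t$.

Next start from $P_t^i$, add $X_i$ to $Z$, and redraw only the other players' blocks. Each $\delta_{j,t}$ has the same mean under $P_t^i$ as under $P_t$, so Lemma 8 gives:

> **(b)** The laws of $(a,X_i,\Pi_t)$ under $P_t^i$ and $P_{t+1}$ are within $\kappa\Delta_t$.

Statement (b) also holds for $t=0$, where there are no messages.

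Both $R_{i,t}$ and player $i$'s round-$t$ list are functions of $(a_{<t},X_i,\Pi_{t-1})$. Under $P^i_{t-1}$, the symbol $a_t$ is uniform among $D$ values given this data. So the list contains $a_t$ with probability at most $3B/D$. Moreover, $X_i$ is uniform and $R_{i,t}$ is described by $O(wB)$ bits, so Lemma 7 gives $\mathbb E\,\delta_{i,t}=O(\eta)$.

By (b), passing to $P_t$ increases each of these two quantities by at most $\kappa\Delta_{t-1}$. Therefore
$$\Delta_t\le w\big(\kappa\Delta_{t-1}+O(\eta)\big),\qquad\text{and so}\qquad\Delta_t=O(w^t\eta).$$

By (a), event (i) occurs in round $t$ with probability at most $\kappa\Delta_t+w(\kappa\Delta_{t-1}+3B/D)=O(w^t\eta)$. Under $P_r$, the symbol $a_{r+1}$ is independent of the final history. So, again by (a), event (iii) has probability at most $K/w+\kappa\Delta_r$. ∎

The last ingredient is a theorem of Harsha, Jain, McAllester and Radhakrishnan [10]. *Let $X,M$ be jointly distributed finite random variables. Using shared coins, a sender who sees $X$ can send a prefix-free string of expected length $O(I(X;M)+1)$, from which the receivers decode a sample with exactly the law of $M$ given $X$.*

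*Proof of Theorem 3.* Choose $q>2r+3$ so that
$$\frac1{qr+1}<\epsilon\qquad\text{and}\qquad\frac{q-2r-3}{qr+1}>\frac1r-\epsilon .$$
Let $k_0=k_1+1$, and combine $Q$ copies as in Section 3. Take the largest even $w$ for which the copies have at most $n/2$ points in total. Then $w=\Theta(N^{1/(qr+1)})$, so $\log n=O(w)$ and $w=o(m)$.

For each site, place its points from all copies on machines used by no other site. This takes at most $m/2+O(w)\le m$ machines. The padding fills the remaining space.

*Simulation.* We turn an algorithm with ratio less than 4 and broadcast cost $C$ into a strategy for the game. Data player $i$ runs the machines of data site $i$. Hub player $s$ runs the machines of all hub sites of side $s$. Player 1 also runs the remaining machines.

To every transmitted data point $(i,u)$, attach the boxes $W_i(u_{<t})$ for $t\le r+1$. To every transmitted hub that has an index, attach its set $S^s_v$. Let $\Lambda$ be the transcript of the real run with these attachments. Then $H(\Lambda)=O(wC)$.

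Call $\sigma=(a,v^*,S^0_{v^*})$ the *secret* of a copy. Public coins choose a uniform copy $p$ and the secrets of all other copies. Given a copy's secret, the players' inputs for that copy are independent, so the players sample them privately. For copy $p$ they use their game inputs. They can now answer every oracle query except those inside copy $p$.

Suppose that, for each $\tau\le t$, all points of copy $p$ sent in round $\tau$ had level less than $\tau$. After round $t$, any query across two sites of this copy involves a transmitted point, whose level is less than $t$. Hence $a_{\le t}$ reveals whether the two levels are equal, which is lower, and the value of the lower one. Rules 2 and 3 ask about reaching only for a point at that lower or common level. So the player can answer the query from its input, the attachments and $a_{\le t}$.

If the supposition fails in round $t$, the announcement of $a_t$ reveals this, and the players fall silent.

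A round-$t$ list contains the $t$-th address symbols, where they exist, of the first $\lfloor10C/Q\rfloor$ points of copy $p$ in the message. If the simulation finishes, the history determines the output. The final indices and pairs $(j,b)$ are then read from the hubs among the first $K$ output points of copy $p$.

Assume (G) and the event of Lemma 6. If the players fall silent, they have won by (i). Otherwise, no output point of copy $p$ has level $r$, and they win by (ii) or (iii). So they win with probability at least $7/15-o(1)$.

*Compression.* It remains to shorten the messages. Fix a player and a round. Let $M$ be the message, $X$ the player's game input, and $T$ the preceding history together with the public coins. Write $X^p$ and $\sigma_p$ for this player's input and the secret in copy $p$, and $\sigma_{-p}$ for the other secrets.

Given the public coins, $(T,M)$ is a function of $(\Lambda,\sigma_p)$. Given all secrets, $X^1,\dots,X^Q$ are independent. Therefore
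$$
\begin{aligned}
I(X;M\mid T)&\le\frac1Q\sum_pI(X^p;\Lambda,\sigma_p\mid\sigma_{-p})\\
&\le H(\sigma_1)+\frac1Q\sum_pI(X^p;\Lambda\mid\sigma_1,\dots,\sigma_Q)\\
&\le H(\sigma_1)+\frac{H(\Lambda)}Q=O\big(w(1+C/Q)\big).
\end{aligned}
$$

Given the game inputs, the secret and $T$, the players' private coins remain independent. The law of each player's coins depends only on its own input and $T$. So every message may be sampled afresh from its law given $(X,T)$, using [10] with new public coins. This preserves the joint law of the inputs, the secret and the decoded messages.

There are $r(w+2)$ messages. By Markov's inequality, for a suitable $B=\Theta(w^2(1+C/Q))$, all the encodings fit in $B$ bits with probability at least $9/10$. We take $B\ge\max\{w,10C/Q\}$, so the lists are also short enough. Truncate the encodings to $B$ bits and fix all coins. For large $n$, this gives a deterministic strategy that wins with probability at least $1/3$.

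Lemma 9 now forces $B=\Omega(D/w^{2r+1})=\Omega(w^{q-2r-1})$. Hence $C=\Omega(kw^{q-2r-3})$. By the choice of $q$, and since $N\ge n^\epsilon$, this exceeds $kN^{1/r-\epsilon}$ for large $n$. ∎
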